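\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Two-Sample Testing for Inhomogeneous\\ Random Graphs in All Norms of Finite Cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether two populations of networks differ can take far fewer graphs than estimating their difference. For the inhomogeneous Erd\H{o}s--R\'enyi (IER) model, the size of this saving is known in the entrywise $L_r$ norms and in a few other specific norms. We show that in general it is governed by the cotype of the norm. For every norm of cotype $q$ that is invariant under signed permutations of the $n$ vertices, two-sample testing needs fewer graphs than estimation by a factor of at least $n^{2/q-o(1)}$. The exponent is optimal, and the entrywise $L_q$ norm is the worst case. More precisely, among such norms that embed in a given infinite-dimensional Banach space, the smallest saving is $n^{2/q+o(1)}$, where $q$ is the cotype index of the space. A polynomial saving is therefore guaranteed if and only if the space has finite cotype. Without any symmetry, if estimation costs $k$ times as much as testing against one known alternative, then testing against all alternatives costs at most $k^{q/(q+2)+o(1)}$ times as much. This exponent is also optimal. The test uses a smoothed convex statistic. Its analysis rests on a nearly optimal variance bound for smoothed convex functions of a Gaussian vector, which we prove by an uncrossing argument for tensors.
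\end{abstract}

\section{Introduction}
A study that compares two groups of networks usually has many vertices and few subjects. Estimating all the edge probabilities is then out of reach, and one hopes that the weaker task of detecting a difference is still feasible. Whether this hope is justified depends on the norm in which the difference is measured. In the Frobenius norm, a test needs about $n$ times fewer graphs than an estimator, where $n$ is the number of vertices. In the operator norm, it needs about as many \citep{ghoshdastidar2020}.

The entrywise $L_r$ norms show every intermediate behavior. For the inhomogeneous Erd\H{o}s--R\'enyi (IER) model, \citet{chatterjee2023} and \citet{dan2026} proved that detecting an $L_r$ distance $\epsilon$ takes order $n^{\max\{4/r-1,\,2/r\}}/\epsilon^2$ graphs per group, the latter paper settling non-integral $r>2$. Estimation to accuracy $\epsilon$ takes order $n^{4/r}/\epsilon^2$ graphs, so their result can be written as
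\begin{equation}\label{eq:law}
 \frac{\text{graphs needed to estimate}}{\text{graphs needed to test}}\asymp n^{2/q},\qquad q=\max\{r,2\}.
\end{equation}
The number $\max\{r,2\}$ is the cotype of $L_r$. Cotype is defined for every norm, and it measures how fast a sum of randomly signed vectors must grow. The known proofs of \eqref{eq:law} do not involve it. They estimate sums of powers of the entries, and so they need a norm that is a sum over edges. This raises a question: is \eqref{eq:law} a special feature of $L_r$, or is it a law for all norms?

We show that it is a law. Every norm of cotype $q$ that treats the vertices symmetrically has a saving of at least $n^{2/q-o(1)}$, whether it is defined through entries, rows, eigenvalues, or in any other way. The $L_r$ rates are thus the extremal case of a general theorem. A converse identifies cotype as exactly the right parameter. We also find the optimal exponent for norms with no symmetry, where the extremal example is a Schatten norm. Table~\ref{tab:rates} compares these results with earlier ones. For a general norm of finite cotype, we know of no earlier bound better than the cost of estimation.

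\begin{table}[ht]
\centering\small
\caption{Graphs per group needed for testing, multiplied by $\epsilon^2$, for a bounded cotype constant. Estimation costs $w^2$ in these units. In the last row the norm is scaled so that testing against one known alternative costs $1$. The terms are defined in Section~\ref{sec:model}.}\label{tab:rates}
\begin{tabular}{llll}
\toprule
Norm & Known before & This paper & Tight for\\
\midrule
Entrywise $L_r$ & $\Theta(w^2n^{-2/\max\{r,2\}})$ & same exponent & every $r$\\
Vertex-symmetric, cotype $2$ & $O(w^2)$ & $w^2n^{-1+o(1)}$ & every such norm\\
Vertex-symmetric, cotype $q$ & $O(w^2)$ & $w^2n^{-2/q+o(1)}$ & entrywise $L_q$\\
Arbitrary, cotype $q$ & $O(w^2)$ & $w^{2q/(q+2)+o(1)}$ & Schatten $q$\\
\bottomrule
\end{tabular}
\end{table}

The proof has two main steps. Cotype yields a convex statistic whose mean rises under every alternative. We then show that, after smoothing, any even convex statistic fluctuates almost as little as an average of independent terms, apart from a controlled number of exceptional directions. Symmetry rules out these directions. Without symmetry, we give them to an $L_2$ test and balance the costs of the two tests, as \citet{dan2026} does for two integer norms. Section~\ref{sec:model} gives the model and the theorems, Section~\ref{sec:construction} builds the test and shows that the exponents are optimal, and Section~\ref{sec:limitations} covers related work and limitations. The longer proofs are in the appendices.

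\section{Setting and main results}\label{sec:model}
There are $n\geq3$ labelled vertices and $M=n(n-1)/2$ possible edges. We identify symmetric matrices with zero diagonal with vectors in $\R^M$, and we write $|x|$ for the Euclidean norm of a vector. For $P\in[0,1]^M$, a graph from $\mathrm{IER}(P)$ contains each edge $e$ independently with probability $p_e$. The data are independent graphs $G_1,\ldots,G_m\sim\mathrm{IER}(P)$ and $H_1,\ldots,H_m\sim\mathrm{IER}(Q)$, with both $P$ and $Q$ unknown. Put $h=P-Q$. Given any norm $\|\cdot\|$ on $\R^M$, we test
\[
 H_0:\ P=Q\qquad\text{against}\qquad H_1:\ \|P-Q\|\geq\epsilon .
\]
The risk of a test is the supremum of its type~I error over $H_0$ plus the supremum of its type~II error over $H_1$, where an empty supremum is zero. We fix $\beta\in(0,1)$ and let $m^*(\epsilon)$ be the least $m\geq1$ for which some test has risk at most $\beta$.

Let $Z$ be a standard Gaussian vector in $\R^M$, and set
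\[
 w=\E\|Z\|,\qquad \sigma=\max_{|x|\leq1}\|x\|\leq\sqrt{\pi/2}\,w .
\]
For small $\epsilon$, testing against the hardest single known alternative costs order $\sigma^2/\epsilon^2$ graphs, and estimation costs order $w^2/\epsilon^2$. Indeed, if $\widehat h$ is the average of the differences $D_t=G_t-H_t$, then symmetrization and the contraction principle give
\begin{equation}\label{eq:plugin}
 \E\|\Pi(\widehat h-h)\|\leq 3\,\E\|\Pi Z\|/\sqrt m\leq 3w/\sqrt m
\end{equation}
for every orthogonal projection $\Pi$, where the last step is Jensen's inequality. By the local asymptotic minimax theorem \citep[Chapter~8]{vaart1998}, no estimator of $h$ improves on $w/\sqrt m$ by more than an absolute factor as $m\to\infty$. We therefore define the \emph{saving} of the norm as
\[
 S(\|\cdot\|)=\liminf_{\epsilon\to0}\frac{w^2/\epsilon^2}{m^*(\epsilon)} .
\]

Throughout, $\gamma_1,\gamma_2,\ldots$ are independent uniform signs. A norm has \emph{cotype $q\in[2,\infty)$ with constant $\kappa\geq1$} if all finite families of vectors satisfy
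\begin{equation}\label{eq:cotype}
 \Big(\sum_i\|x_i\|^q\Big)^{1/q}\leq\kappa\,\E\Big\|\sum_i\gamma_ix_i\Big\| .
\end{equation}
The entrywise $L_r$ norm and the Schatten $r$-norm have cotype $\max\{r,2\}$, with constants depending only on $r$ \citep{ledoux1991,tomczak1974}. We call a norm \emph{vertex-symmetric} if $\|OxO^\top\|=\|x\|$ for every $n\times n$ signed permutation matrix $O$. This covers entrywise norms, mixed row--column norms, all unitarily invariant norms, and all $\ell_a\to\ell_b$ operator norms. Table~\ref{tab:notation} lists the symbols.

\begin{table}[ht]
\centering
\caption{Main notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n$, $M$, $m$ & numbers of vertices, of possible edges, and of graphs per group\\
$\|\cdot\|$, $|\cdot|$ & the norm that defines the alternative; the Euclidean norm\\
$w$, $\sigma$ & Gaussian mean and Euclidean Lipschitz constant of $\|\cdot\|$\\
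$q$, $\kappa$ & cotype and cotype constant of $\|\cdot\|$\\
$\Gamma$ & the group of orthogonal maps of $\R^M$ that preserve $\|\cdot\|$\\
$\cE$, $\Pi$ & exceptional subspace; orthogonal projection onto its complement\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Fix $q\in[2,\infty)$, $\beta\in(0,1)$ and $\eta>0$. There are constants $0<c<C$, depending only on these three numbers, such that the following holds for every $n\geq3$, every $\epsilon>0$, and every norm on $\R^M$ of cotype $q$ with constant $\kappa$. If the norm is vertex-symmetric, then
\begin{equation}\label{eq:symmetric}
 \frac{c}{\kappa^2 n}\,\frac{w^2}{\epsilon^2}\ \leq\ m^*(\epsilon)\ \leq\ C\Big(1+\frac{\kappa^2}{n^{2/q-\eta}}\,\frac{w^2}{\epsilon^2}\Big).
\end{equation}
With no symmetry assumption,
\begin{equation}\label{eq:general}
 m^*(\epsilon)\ \leq\ C\Big(1+\Big(\frac{\kappa w}{\sigma}\Big)^{\frac{2q}{q+2}+\eta}\,\frac{\sigma^2}{\epsilon^2}\Big).
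\end{equation}
For every $q$, both upper bounds become false if $\eta$ is negative.
\end{theorem}

One may ask whether some other geometric property could guarantee a larger saving. For properties that pass to subspaces, the next theorem says no. For a real Banach space $\cB$, let the \emph{cotype index} $q_\cB\in[2,\infty]$ be the infimum of the $q$ for which $\cB$ has cotype $q$. Let $S_\cB(n)$ be the infimum of the saving over all vertex-symmetric norms on $\R^M$ that embed linearly in $\cB$ with distortion at most $2$.

\begin{theorem}\label{thm:class}
For every infinite-dimensional Banach space $\cB$,
\[
 S_\cB(n)=n^{2/q_\cB+o(1)}\qquad(n\to\infty).
\]
In particular, testing is polynomially easier than estimation, uniformly over these norms, if and only if $\cB$ has finite cotype.
\end{theorem}

A space fails to have finite cotype exactly when it contains almost isometric copies of the supremum norm in every dimension \citep{maurey1976}. Informally, then, a hidden supremum norm is the only thing that can make testing as hard as estimation.

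\section{The test and why it works}\label{sec:construction}
We first design a statistic for a Gaussian observation $Z+\theta$, and then construct such an observation, approximately, from the graphs.

\subsection{A convex statistic}
The obvious statistic is the norm itself, but its mean may barely react to a shift that is small compared with the noise. Cotype lets us repair this. Call a function $F:\R^M\to\R$ \emph{admissible} if it is even and convex and $|F(x)-F(y)|\leq\|x-y\|$ for all $x,y$.

\begin{lemma}\label{lem:drift}
For every integer $j\geq1$ there is a $\Gamma$-invariant admissible $F$ such that
\[
 \E F(Z+x)-\E F(Z)\geq w/j\qquad\text{whenever}\qquad\|x\|\geq2\kappa w\,j^{-1/q}.
\]
\end{lemma}
\begin{proof}
Given $x_1,\ldots,x_i$, let $F_i(y)=\E\|y+\sum_{l\leq i}\gamma_lx_l\|$, so that $F_0$ is the norm. Each $F_i$ is admissible. If $F_i$ violates the required inequality at some $x$, put $x_{i+1}=x$. Since $F_i$ is even and $Z$ is symmetric,
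$\E F_{i+1}(Z)=\E F_i(Z+x)<\E F_i(Z)+w/j$.
If this happened $j$ times, we would have $\E F_j(Z)<2w$. However, Jensen's inequality and \eqref{eq:cotype} give
\[
 \E F_j(Z)\geq F_j(0)\geq\kappa^{-1}j^{1/q}\cdot2\kappa wj^{-1/q}=2w .
\]
So some $F_i$ satisfies the inequality. So does $F_i\circ O$ for each $O\in\Gamma$, and we take $F$ to be the Haar average of these functions.
\end{proof}

\subsection{Reducing its variance}
A shift of $w/j$ in the mean is useful only if the standard deviation is smaller than that. Gaussian concentration bounds the standard deviation by $\sigma$, which allows $j\approx w/\sigma$. To reach \eqref{eq:symmetric} we need $j\approx\sqrt M$, which can be much larger. We get there by adding noise to the observation and averaging over it. For $0<\rho\leq1/2$ and an orthogonal projection $\Pi$, define
\[
 F_{\rho,\Pi}(y)=\E F\big(\rho\,\Pi y+\sqrt{1-\rho^2}\,\Pi Z'+(I-\Pi)Z'\big),
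\]
where $Z'$ is an independent copy of $Z$. This function is smooth and convex, and
\begin{equation}\label{eq:smooth}
 \E F_{\rho,\Pi}(Z+x)=\E F(Z+\rho\,\Pi x),\qquad |F_{\rho,\Pi}(y)-F_{\rho,\Pi}(y')|\leq\|\Pi(y-y')\| .
\end{equation}
Smoothing therefore weakens the signal by the factor $\rho$. The main step of the proof is that a very small polynomial loss of this kind removes nearly all of the excess variance.

\begin{lemma}\label{lem:variance}
For every $\eta\in(0,1)$ there is $c_\eta\in(0,1/2]$ with the following property. Let $F$ be admissible for any norm on $\R^M$, and let $d\geq1$. There is a subspace $\cE$ of dimension at most $d$, invariant under every orthogonal map that preserves $F$, such that the projection $\Pi$ onto $\cE^\perp$ satisfies
\[
 \Var F_{\rho,\Pi}(Z)\leq w^2/d\qquad\text{for all }0<\rho\leq c_\eta d^{-\eta}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:variance}, and the idea is as follows. The Hessian of $F_{\rho,\Pi}$ is positive semidefinite and has trace at most $w$. If the variance is large, then the Hessian has a large Frobenius norm, so it is close to a matrix of low rank. The range of this matrix changes from point to point, whereas we need one fixed subspace. We find it in a Hermite coefficient of $F_{\rho,\Pi}$, which is a symmetric tensor. The bound on the Hessian says that any two indices of this tensor are separated by some flattening with a substantial low-rank part. An uncrossing argument shrinks one side of such a flattening to a single index, with almost no increase in rank. That index gives the subspace.

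\subsection{From graphs to a Gaussian vector}
For an edge $e$, the product $D_{1,e}\cdots D_{i,e}$ has mean $h_e^i$. The statistics of \citet{chatterjee2023} use such products to estimate a power of the norm. We use them to estimate a Gaussian density. Let $\varphi$ be the standard normal density and $\mathrm{He}_i$ the monic Hermite polynomials, and define
\begin{equation}\label{eq:kernel}
 g(z)=\sum_{i=0}^J\frac{\rho^i}{i!}\,D_{1,e}\cdots D_{i,e}\,\mathrm{He}_i(z),\qquad
 \widetilde g=\frac{g_+}{\int g_+\varphi}.
\end{equation}
The mean of $g$ is a truncated expansion of the likelihood ratio of $N(\rho h_e,1)$ to $N(0,1)$. We draw $\xi^0$ from the density $\widetilde g\varphi$ and output
\begin{equation}\label{eq:output}
 \xi^0-\int z\,\widetilde g(z)\varphi(z)\,dz+\rho D_{1,e}.
\end{equation}
The output is close to $N(\rho h_e,1)$ and has exactly the right mean. Cotype then bounds the norm of the accumulated error, with no dependence on the number of edges.

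\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{The convex test with parameter $d$.} Put $\alpha=\beta/8$, $\rho=c_{\eta/4}d^{-\eta/4}$, $J=\lceil16q/\eta\rceil$ and $j=\lfloor\sqrt d/C_1\rfloor$, where $C_1$ depends only on $\beta$.
\begin{enumerate}
\item Take $F$ from Lemma~\ref{lem:drift}, and then $\cE$ and $\Pi$ from Lemma~\ref{lem:variance} with $\eta/4$ in place of $\eta$.
\item Split the graph pairs into $K=\lfloor m/J\rfloor$ blocks of size $J$. For every block $\ell$ and edge $e$, independently form $\xi_{\ell,e}$ by \eqref{eq:kernel}--\eqref{eq:output}. Let $\xi=K^{-1/2}\sum_\ell\xi_\ell\in\R^M$.
\item Reject $H_0$ if $F_{\rho,\Pi}(\xi)-\E F(Z)\geq2w/\sqrt{\alpha d}$.
\end{enumerate}
\end{minipage}}
\end{center}

Appendix~\ref{app:test} analyzes this test, removes its auxiliary randomness, and proves the following.

\begin{proposition}\label{prop:core}
Fix $q$, $\beta$ and $\eta\in(0,1)$. For every norm of cotype $q$ with constant $\kappa$ and every $d\geq1$, there is a $\Gamma$-invariant subspace $\cE$ of dimension at most $d$ such that $P=Q$ can be tested against $\|\Pi(P-Q)\|\geq\epsilon$ with risk at most $\beta$ whenever
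\[
 m\geq C\big(1+\kappa^2d^{\,\eta-1/q}\,w^2/\epsilon^2\big).
\]
Here $\Pi$ projects onto $\cE^\perp$, and $C$ depends only on $q$, $\beta$ and $\eta$.
\end{proposition}

\subsection{Handling the exceptional directions}
Both upper bounds of Theorem~\ref{thm:main} follow from Proposition~\ref{prop:core}, after renaming $\eta$.

Suppose the norm is vertex-symmetric. Changing the signs of the vertices multiplies the edge $\{a,b\}$ by the product of the signs of $a$ and $b$, and distinct edges give distinct characters of the group of sign changes. A $\Gamma$-invariant subspace is therefore spanned by a set of edges. Permutations act transitively on the edges, so the subspace is $\{0\}$ or $\R^M$. Taking $d=M-1$ forces $\cE=\{0\}$ and proves the upper bound in \eqref{eq:symmetric}.

If the norm is invariant only under permutations and $n\geq4$, the same bound still holds against alternatives in which the two populations have equal expected degrees. The matrices with zero row sums form an irreducible representation of dimension $M-n$, so $d=M-n-1$ makes $\cE$ orthogonal to them.

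For an arbitrary norm we need a second test. Let $\Pi_\cE=I-\Pi$. Every $h$ with $\|h\|\geq\epsilon$ satisfies
\[
 \|\Pi h\|\geq\epsilon/2\qquad\text{or}\qquad|\Pi_\cE h|\geq\epsilon/(2\sigma).
\]
Let $\bar D_1$ and $\bar D_2$ be the averages of $D_t$ over two disjoint blocks of $\lfloor m/2\rfloor$ pairs. Their covariance matrices are at most $(2/m)I$. Hence $\langle\Pi_\cE\bar D_1,\Pi_\cE\bar D_2\rangle$ has mean $|\Pi_\cE h|^2$ and variance at most $4d/m^2+4|\Pi_\cE h|^2/m$. By Chebyshev's inequality, rejecting when it exceeds $\epsilon^2/(8\sigma^2)$ handles the second case with risk $\beta/2$ once $m\geq C(1+\sqrt d\,\sigma^2/\epsilon^2)$. Proposition~\ref{prop:core} handles the first case with risk $\beta/2$. The union of the two tests therefore has risk at most $\beta$ when
\[
 m\geq C\Big(1+\frac{\sqrt d\,\sigma^2+\kappa^2d^{\,\eta-1/q}w^2}{\epsilon^2}\Big).
\]
The choice $d=(2\kappa w/\sigma)^{4q/(q+2)}\geq1$ balances the two costs and proves \eqref{eq:general}.

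\subsection{Why the exponents cannot be improved}\label{sec:lower}
The lower bound in \eqref{eq:symmetric} adapts the dense construction of \citet{chatterjee2023} and is proved at the end of Appendix~\ref{app:test}. Optimality of the exponents follows from two known lower bounds, both valid for $\epsilon\leq1/2$.

First, in the entrywise $L_r$ norm with $r\geq2$, the sparse construction of \citet{chatterjee2023} gives $m^*(\epsilon)\geq c_{r,\beta}\,n^{2/r}/\epsilon^2$ \citep[see][Appendix~A]{dan2026}. Since $w\leq C_rn^{2/r}$,
\begin{equation}\label{eq:Lr}
 S(L_r)\leq C_{r,\beta}\,n^{2/r}.
\end{equation}
With $r=q$, this rules out a negative $\eta$ in \eqref{eq:symmetric}.

Second, in the operator norm, $m^*(\epsilon)\geq c_\beta\,n/\epsilon^2$ \citep{ghoshdastidar2020}. The Schatten $q$-norm is at least the operator norm, so it has a larger alternative and obeys the same bound. For this norm $1\leq\sigma\leq\sqrt2$ and $w\leq n^{1/q}\,\E\|Z\|_{\mathrm{op}}\leq Cn^{(q+2)/(2q)}$. Thus $w^{2q/(q+2)}\leq Cn$, which rules out a negative $\eta$ in \eqref{eq:general}.

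\begin{proof}[Proof of Theorem~\ref{thm:class}]
For finite $q>q_\cB$, all the norms in question have cotype $q$ with a common constant, so \eqref{eq:symmetric} gives $S_\cB(n)\geq c\,n^{2/q-\eta}$. If $q_\cB=\infty$, the test that rejects when $\|\widehat h\|\geq\epsilon/2$ gives $S_\cB(n)\geq c$, by \eqref{eq:plugin}.

For the converse we use the theorem of \citet{maurey1976}: for every $N$ and $\delta>0$, the space $\ell_{q_\cB}^N$ embeds in $\cB$ with distortion at most $1+\delta$. If $q_\cB<\infty$, the entrywise $L_{q_\cB}$ norm is therefore one of the norms in question, and \eqref{eq:Lr} applies. If $q_\cB=\infty$, then \eqref{eq:Lr} applies for every $r\geq2$, because each finite-dimensional normed space embeds almost isometrically in some $\ell_\infty^N$.
\end{proof}

\section{Related work and limitations}\label{sec:limitations}
The closest results are the $L_r$ rates of \citet{chatterjee2023} and \citet{dan2026} and the Frobenius and operator norm rates of \citet{ghoshdastidar2020}. In the Gaussian sequence model, $\ell_r$ separation is treated by \citet{ingster2003} and, with unequal variances, by \citet{chhor2024}. \citet{gerber2024} and \citet{jia2025} compare the costs of testing and estimation. In the Gaussian model they fix the Euclidean distance and vary the parameter set, while we vary the distance. \citet{li2019} relate the type of a norm to mean estimation by statistical queries. Our proof also gives \eqref{eq:general} for Gaussian samples with any known nonsingular covariance $\Sigma$, because $x\mapsto\|\Sigma^{1/2}x\|$ has the same cotype constant as $\|\cdot\|$.

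Several of our tools have precedents. The construction in Lemma~\ref{lem:drift} is in the spirit of the renorming argument of \citet{pisier1975}, which uses the stronger assumption of martingale cotype. \citet{paouris2022} combine Gaussian smoothing of a norm with Ehrhard's inequality to prove small-ball estimates. The power of the dimension in their estimates is close to $1$ for unconditional norms in a standard position, and close to $1/4$ for general norms after a linear map. \citet{de2022} show that averaging a symmetric convex set of small total influence over a few directions makes its variance small. Lemma~\ref{lem:variance} is a statement of that kind, and what we need from it is the exponent $1$ in $w^2/d$. Its combinatorial core imitates the uncrossing of minimum cuts by \citet{gomory1961} and the existence of pendant pairs for symmetric submodular functions \citep{queyranne1998}. Lemma~\ref{lem:uncross} plays the role of submodularity and is a rank version of the strong subadditivity of entropy \citep{lieb1973}. Bounding a matrix chaos through its flattenings goes back to \citet{haagerup1993}. Signed kernels such as \eqref{eq:kernel} are used for reductions between models by \citet{lou2024}, and Lemma~\ref{lem:multiplier} is a form of an inequality of \citet{maurey1976}.

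\paragraph{Limitations.}
Theorem~\ref{thm:main} loses an arbitrarily small power, so for $L_r$ it recovers the known exponents but not the known rates up to constants. The dependence of $C$ on $\eta$ comes from a compactness argument and is not explicit. For $q>2$, the exponents are optimal over the class of norms, and a particular norm may be easier. We make no claim that the test can be computed efficiently. The bounds are worst-case over all edge probabilities, so they do not exploit sparsity. As in the earlier work, edges are independent and vertices are aligned.

\section{Conclusion}
The saving $n^{2/\max\{r,2\}}$ of testing over estimation in $L_r$ is explained by cotype. Every vertex-symmetric norm of cotype $q$ has at least the saving of $L_q$, up to a factor $n^{o(1)}$, and the cotype index gives the exact worst-case exponent inside any infinite-dimensional Banach space. Without symmetry, a union of a convex test and an $L_2$ test attains the optimal exponent $q/(q+2)$. Whether the factor $n^{o(1)}$ can be removed remains open.

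\appendix
\section{Proof of Lemma~\ref{lem:variance}}\label{app:variance}

\paragraph{Tensors and their flattenings.}
A tensor $A\in(\R^M)^{\otimes s}$ has $s$ indices, which we call legs, and $|A|$ is its Euclidean (Frobenius) norm. For $X\subseteq[s]$, the flattening of $A$ across $X$ is the matrix whose rows are indexed by the legs in $X$ and whose columns are indexed by the other legs. An operator \emph{on $X$} is a linear map of $(\R^M)^{\otimes X}$. It acts on $A$ by leaving the other legs alone, and its rank and trace are taken on $(\R^M)^{\otimes X}$. For real $k>0$, define the norm
\[
 |A|_{X,k}=\sup\big\{|WA|:\ W\text{ is an operator on }X,\ \|W\|_{\mathrm{op}}\leq1,\ \tr W^\top W\leq k\big\}.
\]
If $\lambda_1\geq\lambda_2\geq\cdots$ are the singular values of the flattening, padded with zeros, then
\[
 |A|_{X,k}^2=\sum_{i\leq\lfloor k\rfloor}\lambda_i^2+(k-\lfloor k\rfloor)\lambda_{\lfloor k\rfloor+1}^2 .
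\]
In particular $|A|_{X,k}=|A|_{X^c,k}\leq\min\{1,\sqrt k\}\,|A|$, and for $k\geq1$,
\begin{equation}\label{eq:kyfan}
 \tfrac12|A|_{X,k}^2\leq\sum_{i\leq\lfloor k\rfloor}\lambda_i^2\leq|A|_{X,k}^2,\qquad
 \lambda_{\lfloor k\rfloor+1}\leq|A|_{X,k}/\sqrt k .
\end{equation}
A set \emph{separates} two legs $a\neq b$ if it contains exactly one of them. We put
\[
 \cN_{ab}(A)=\max\{|A|_{Y,k}:\ Y\text{ separates }a\text{ and }b\}.
\]

\begin{lemma}\label{lem:contract}
Let $|A|\leq1$ and $k\geq1$. Let $A(g)$ be the matrix obtained by contracting each leg $c\notin\{a,b\}$ with an independent standard Gaussian vector $g_c$. Then
$\big(\E|A(g)|_{\{a\},k}^2\big)^{1/2}\leq C_s\,\cN_{ab}(A)^{2^{-s}}$.
\end{lemma}
\begin{proof}
First let $A$ have any norm, write $\cN=\cN_{ab}(A)$, and let $B$ result from contracting one leg $c$. Split the remaining legs into sets $Y\ni a$ and $Y'\ni b$. Let $\sP$ and $\sP'$ be the projections, on $Y$ and on $Y'$, onto the top $\lfloor k\rfloor$ left singular vectors of the flattenings of $A$ across these sets. They commute. The tensor $A'=(I-\sP)(I-\sP')A$ satisfies $|A-A'|\leq2\cN$, and by \eqref{eq:kyfan} its flattenings across $Y$ and $Y'$ have operator norm at most $\cN/\sqrt k$.

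Write the contraction of $A'$ as the matrix $B'=\sum_ig_{c,i}B_i$, with rows indexed by $Y$ and columns by $Y'$. By Wick's formula,
\[
 \E\tr(B'B'^\top)^2=\tr\Big(\sum_iB_iB_i^\top\Big)^2+\tr\Big(\sum_iB_i^\top B_i\Big)^2+\sum_{i,l}\tr(B_iB_l^\top)^2 .
\]
The last sum is at most $\sum_{i,l}|B_iB_l^\top|^2$, which equals the second term. The matrices $\sum_iB_iB_i^\top$ and $\sum_iB_i^\top B_i$ are the Gram matrices of the two flattenings of $A'$. Each term is therefore at most $|A|^2\cN^2/k$. The Cauchy--Schwarz inequality gives $|B'|_{Y,k}^4\leq k\tr(B'B'^\top)^2$, so
\[
 \E|B|_{Y,k}^2\leq2\,\E|B-B'|^2+2\,\E|B'|_{Y,k}^2\leq8\cN^2+2\sqrt3\,|A|\cN\leq12|A|\cN .
\]
Summing over $Y$ gives $\E\cN_{ab}(B)^2\leq12\cdot2^s|A|\,\cN_{ab}(A)$.

Now let $|A|\leq1$, and let $A_i$ be the tensor after $i$ contractions. Since $\E|A_i|^2\leq1$, we obtain $\E\cN_{ab}(A_{i+1})^2\leq12\cdot2^s(\E\cN_{ab}(A_i)^2)^{1/2}$. Iterating $s-2$ times and using $\cN_{ab}(A)\leq1$ proves the lemma.
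\end{proof}

\paragraph{Uncrossing.}
The next inequality trades two flattenings for their intersection and their union, while keeping the product of the ranks fixed.

\begin{lemma}\label{lem:uncross}
If the flattening of $A$ across $X$ has rank at most $k_1$, then for every $Y$ that meets $X$ and all $k_2,k_3>0$,
\[
 |A|_{Y,k_2}\leq|A|_{X\cap Y,\,k_3}+|A|_{X\cup Y,\,k_1k_2/k_3}.
\]
\end{lemma}
\begin{proof}
Write $A=\sP A$, where $\sP$ is a projection on $X$ of rank at most $k_1$. Let $\Theta$ be the partial trace of $\sP$ over $X\setminus Y$. It is a positive semidefinite operator on $X\cap Y$ with trace at most $k_1$. Its spectral projection $\sS$ onto the eigenvalues above $k_1/k_3$ therefore has rank at most $k_3$. For any $W$ in the definition of $|A|_{Y,k_2}$,
\[
 |WA|\leq|\sS A|+|W'A|,\qquad W'=W(I-\sS)\sP .
\]
The first term is at most $|A|_{X\cap Y,k_3}$. The operator $W'$ is a contraction on $X\cup Y$. Neither $W$ nor $\sS$ involves the legs in $X\setminus Y$, so we can trace these legs out first:
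\[
 \tr W'W'^\top=\tr_{X\cup Y}\big[W^\top W(I-\sS)\sP(I-\sS)\big]
 =\tr_Y\big[W^\top W(I-\sS)\Theta(I-\sS)\big]\leq k_2\,\frac{k_1}{k_3}.
\]
This bounds the second term.
\end{proof}

\begin{lemma}\label{lem:tensor}
Fix $s\geq2$, $\eta>0$ and $C_0$. There are $c_1>0$ and $k_0$ such that the following holds for all $M$ and all $k\geq k_0$. Suppose that $T\in(\R^M)^{\otimes s}$ has $|T|=1$ and
\begin{equation}\label{eq:pairs}
 |\langle A,T\rangle|\leq C_0\,\cN_{ab}(A)^{2^{-s}}\qquad\text{for all }a\neq b\text{ and all }|A|\leq1 .
\end{equation}
Then $|T|_{\{a\},k^{1+\eta}}\geq c_1$ for some leg $a$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of triples $(M,k,T)$ satisfying \eqref{eq:pairs}, with $k\to\infty$ and $|T|_{\{a\},k^{1+\eta}}\to0$ for all $a$. Limits are taken along this sequence, and we pass to subsequences when needed. Sets of legs and exponents are constant along the sequence. Fix $0<\delta\leq\eta/s$ with $1/\delta$ an integer.

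At stage $i$ we will have a nonempty set $X\subseteq[s]$, a label $t\in\{0,\ldots,s\}\setminus X$, an exponent $0\leq u\leq1+i\delta$, and projections $\sP$ on $X^c$ of rank at most $k^u$, such that $A=\sP T$ satisfies
\begin{equation}\label{eq:invariant}
 \liminf|A|>0,\qquad |A|_{X',\,k^{u-(i+1)\delta}}\to0\quad\text{for every }X'\supseteq X\text{ with }t\notin X' .
\end{equation}
At stage $0$, take $X=[s]$, $t=0$, $u=0$, and let $\sP$ be the scalar $1$. Then \eqref{eq:invariant} holds because $|T|_{[s],k^{-\delta}}=k^{-\delta/2}$.

Suppose that at stage $i$ the set $X$ contains two legs $a\neq b$. Since $\langle A,T\rangle=|A|^2$, assumption \eqref{eq:pairs} shows that $\cN_{ab}(A)\not\to0$. Let $v$ be the smallest number in $\{0,\delta,2\delta,\ldots,1\}$ such that $|A|_{Y,k^v}\not\to0$ for some $Y$ separating $a$ and $b$. Then
\begin{equation}\label{eq:minimal}
 |A|_{Y',\,k^{v-\delta}}\to0\quad\text{for every }Y'\text{ separating }a\text{ and }b .
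\end{equation}
For $v=0$, this holds because $|A|_{Y',k^{-\delta}}\leq k^{-\delta/2}$. Pass to a subsequence with $\liminf|A|_{Y,k^v}>0$. Replacing $Y$ by its complement if necessary, we have $t\notin Y$. Exchanging the names of $a$ and $b$ if necessary, we have $a\in Y$ and $b\notin Y$.

Put $X_1=X\cap Y$ and $u_1=v+(i+1)\delta$. The flattening of $A$ across $X$ has rank at most $k^u$, so Lemma~\ref{lem:uncross} gives
\[
 |A|_{Y,k^v}\leq|A|_{X_1,k^{u_1}}+|A|_{X\cup Y,\,k^{u-(i+1)\delta}} .
\]
The last term tends to zero by \eqref{eq:invariant}, and hence $\liminf|A|_{X_1,k^{u_1}}>0$. Let $A_1$ keep the top $\lfloor k^{u_1}\rfloor$ nonzero terms of the singular value decomposition of $A$ across $X_1$, or all of them if there are fewer. By \eqref{eq:kyfan}, $\liminf|A_1|>0$. We have $A_1=\sP'A=\sP_1A$, where $\sP'$ on $X_1$ and $\sP_1$ on $X_1^c$ project onto the retained left and right singular vectors. Since $X^c\subseteq X_1^c$ and $A=\sP A$, these right singular vectors are fixed by $\sP$. Therefore $\sP_1\sP=\sP_1$ and $A_1=\sP_1T$.

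Finally, let $X'\supseteq X_1$ with $b\notin X'$. This set separates $a$ and $b$. Composing an operator on $X'$ with $\sP'$ increases neither its operator norm nor its Frobenius norm, so \eqref{eq:minimal} gives
\[
 |A_1|_{X',\,k^{u_1-(i+2)\delta}}\leq|A|_{X',\,k^{v-\delta}}\to0 .
\]
Thus $(X_1,b,u_1,\sP_1)$ is valid for stage $i+1$, and $a\in X_1\subsetneq X$. After at most $s-1$ steps, $X$ is a single leg and $u\leq1+\eta$. Then $|T|_{X,k^{1+\eta}}=|T|_{X^c,k^{1+\eta}}\geq|\sP T|$ does not tend to zero, a contradiction.
\end{proof}

\paragraph{Hermite coefficients.}
Dividing $F$ and the norm by $w$, we may assume $w=1$. Let $T_s$ be the $s$th derivative at zero of $x\mapsto\E F(Z+x)$. These symmetric tensors are the Hermite coefficients of $F$, and $\Var F(Z)=\sum_{s\geq1}|T_s|^2/s!$. Since $F$ is even, $T_1=0$. By \eqref{eq:smooth}, the coefficients of $F_{\rho,\Pi}$ are $\rho^s\Pi^{\otimes s}T_s$. Let $U=\nabla^2F_{\rho,\Pi}$. Parseval's identity gives
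\begin{equation}\label{eq:V}
 V(\rho,\Pi):=\E|U(Z)|^2=\sum_{s\geq2}\frac{\rho^{2s}\,|\Pi^{\otimes s}T_s|^2}{(s-2)!}\ \geq\ \Var F_{\rho,\Pi}(Z).
\end{equation}
Since $s(s-1)4^{-s}\leq1/8$, the Gaussian Poincar\'e inequality gives $V(1/2,I)\leq\sigma^2/8\leq1$.

By convexity, $U$ is positive semidefinite. Let $y'$ be the random argument of $F$ in the definition of $F_{\rho,\Pi}(y)$. Gaussian integration by parts and the Lipschitz property give
\begin{equation}\label{eq:trace}
 \tr U(y)=\frac{\rho^2}{\sqrt{1-\rho^2}}\,\E\langle\nabla F(y'),\Pi Z'\rangle\leq\E\|\Pi Z'\|\leq1\qquad\text{for every }y .
\end{equation}

\paragraph{One step.}
Let $s_0=\lceil1/\eta\rceil$ and $k=d^{1-\eta}$. From now on, constants depend only on $\eta$. Assume that $d\geq d_0$ is large and that $V=V(\rho,\Pi)>1/k$. We claim that at least one of the following holds:
\begin{enumerate}
\item[(i)] $V(\rho/2,\Pi)\leq4^{-s_0}V$;
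\item[(ii)] there is a subspace $\cE'$ of the range of $\Pi$, of dimension at most $Cd^{1-\eta^2}$, such that $V(\rho,\Pi-\Pi_{\cE'})\leq(1-c)V$. It is invariant under all orthogonal maps that preserve $F$ and commute with $\Pi$.
\end{enumerate}
Suppose (i) fails. The terms with $s>s_0$ contribute at most $4^{-s_0-1}V$ to $V(\rho/2,\Pi)$. Hence some term of \eqref{eq:V} with $2\leq s\leq s_0$ is at least $cV$. For this $s$, let $T=\rho^s\Pi^{\otimes s}T_s=\E\nabla^{s-2}U(Z)$, so that $|T|^2\geq cV$.

We check \eqref{eq:pairs} for $T/|T|$. Take independent standard Gaussian vectors $g_1,\ldots,g_s$, and let $\bar g=s^{-1/2}\sum_cg_c$. Integrating by parts once in each $g_c$ with $c\notin\{a,b\}$, and using the symmetry of $T$, we get
\[
 \langle A,T\rangle=s^{(s-2)/2}\,\E\langle A(g),U(\bar g)\rangle .
\]
Split the matrix $A(g)$ into its top $\lfloor k\rfloor$ singular terms and the rest. Pair the first part with the Frobenius norm of $U$ and the second with its trace norm. By \eqref{eq:kyfan} and \eqref{eq:trace},
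\[
 |\langle A(g),U(\bar g)\rangle|\leq|A(g)|_{\{a\},k}\,\big(|U(\bar g)|+k^{-1/2}\big).
\]
The factor in parentheses has $L^2$ norm at most $2\sqrt V\leq C|T|$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:contract} now give \eqref{eq:pairs}.

By Lemma~\ref{lem:tensor} and symmetry, $|T|_{\{1\},k'}\geq c_1|T|$ with $k'=k^{1+\eta}=d^{1-\eta^2}$. Let $\cE'$ be spanned by the left singular vectors of $T$ across $\{1\}$ whose squared singular values are at least $c_1^2|T|^2/(2k')$. Then $\dim\cE'\leq2k'/c_1^2$. The other singular values contribute at most $c_1^2|T|^2/2$ to $|T|^2_{\{1\},k'}$, so the squares of the selected ones sum to at least $c_1^2|T|^2/2$. Replacing $\Pi$ by $\Pi-\Pi_{\cE'}$ therefore multiplies the $s$th term of \eqref{eq:V} by at most $1-c_1^2/2$, and it increases no other term. An orthogonal map $O$ that preserves $F$ and commutes with $\Pi$ satisfies $O^{\otimes s}T=T$. It then commutes with the Gram matrix of the flattening, and so preserves $\cE'$. This proves (ii).

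\paragraph{Iteration.}
Start from $(\rho,\Pi)=(1/2,I)$. While $V>d^{\eta-1}$, halve $\rho$ if (i) holds, and otherwise remove the subspace given by (ii). Initially $V\leq1$, so there are at most $1+c^{-1}\log d$ removals. The sum $\cE$ of the removed subspaces has the required invariance, and its dimension is at most $Cd^{1-\eta^2}(1+c^{-1}\log d)\leq d$ if $d_0$ is large. There are at most $1+(\log_4d)/s_0$ halvings, so the final value $\rho_*$ is at least $d^{-\eta/2}/4$. For $\rho\leq d^{-\eta}/4$, \eqref{eq:V} gives
\[
 V(\rho,\Pi)\leq(\rho/\rho_*)^4\,V(\rho_*,\Pi)\leq d^{-2\eta}d^{\eta-1}\leq1/d .
\]
If $d<d_0$, take $\cE=\{0\}$ and use $V(\rho,I)\leq(2\rho)^4$. The lemma follows with $c_\eta=d_0^{-1/4}/4$. \qed

\section{Proofs of Proposition~\ref{prop:core} and of the lower bound}\label{app:test}

\paragraph{From a mean shift to power.}
Lemma~\ref{lem:variance} controls the variance only under the null. Convexity makes up for this. We use the inequality of \citet{ehrhard1983} in the following form: if $\mathcal K$ is a closed convex set and $\Phi$ is the standard normal distribution function, then $x\mapsto\Phi^{-1}(\Prob(Z+x\in\mathcal K))$ is concave.

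\begin{lemma}\label{lem:power}
For every $\alpha\in(0,1)$ there is $C_\alpha$ such that the following holds. Let $f$ be convex with $\E f(Z)=0$ and $\Var f(Z)\leq\tau^2$, and let $t\geq2\tau>0$. If $\E f(Z+x)>t+C_\alpha\tau$, then $\Prob(f(Z+10x)\leq t)<\alpha$.
\end{lemma}
\begin{proof}
Suppose that $\Prob(f(Z+10x)\leq t)\geq\alpha$. For $u\geq t$, define $z>0$ by $1-\Phi(z)=\tau^2/u^2$. Chebyshev's inequality gives $\Prob(f(Z)\leq u)\geq\Phi(z)$. Ehrhard's inequality for $\mathcal K=\{f\leq u\}$ then yields
\[
 \Prob(f(Z+x)>u)\leq1-\Phi\big(0.9z+0.1\Phi^{-1}(\alpha)\big)\leq C\,(1-\Phi(z))^{3/4}=C(\tau/u)^{3/2}.
\]
The middle step holds for all $z\geq0$, with $C$ depending only on $\alpha$, because $0.9^2>3/4$. Integrating over $u\geq t$ gives $\E f(Z+x)\leq t+2C\tau$.
\end{proof}

\paragraph{Coupling with a Gaussian.}
The next two lemmas bound the error of \eqref{eq:output}, first for one edge and then in norm.

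\begin{lemma}\label{lem:couple}
Let $\rho\in(0,1]$ and $p\geq2$. For all $P$ and $Q$, the output \eqref{eq:output} can be coupled with a $N(\rho h_e,1)$ variable so that their difference $\zeta$ satisfies $\E\zeta=0$ and $\E|\zeta|^p\leq C\rho^J$, where $C$ depends only on $J$ and $p$.
\end{lemma}
\begin{proof}
In this proof, $\|\cdot\|_\varphi$ is the norm of $L^2(\varphi)$. Since $|D_{i,e}|\leq1$, we have $|g(z)-1|\leq C\rho(1+|z|)^J$. Where $g<0$ we have $|g-1|>1$, so the negative part satisfies $g_-\leq|g-1|^J$ and $\|g_-\|_\varphi\leq C\rho^J$. As $\int g_+\varphi=1+\int g_-\varphi$ and $\|g\|_\varphi\leq C$, it follows that $\|\widetilde g-g\|_\varphi\leq C\rho^J$ for all values of the data.

The density of $N(\rho h_e,1)$ is $g^*\varphi$, where $g^*=\sum_{i\geq0}(\rho h_e)^i\mathrm{He}_i/i!$. By independence, $\E g$ is the sum of the terms with $i\leq J$. Hence $\|\E\widetilde g-g^*\|_\varphi\leq C\rho^J$. The variable $\xi^0$ has density $(\E\widetilde g)\varphi$, so under a maximal coupling with $\xi^*\sim N(\rho h_e,1)$,
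\[
 \E|\xi^0-\xi^*|^p\leq2^p\int|z|^p\,|\E\widetilde g-g^*|\,\varphi\leq C\rho^J .
\]
Finally, $\int zg\varphi=\rho D_{1,e}$, so the output differs from $\xi^0$ by at most $\|\widetilde g-g\|_\varphi\leq C\rho^J$. Its mean is $\rho\,\E D_{1,e}=\rho h_e$.
\end{proof}

\begin{lemma}\label{lem:multiplier}
Let the norm have cotype $q$ with constant $\kappa$. If $\zeta_i$ are independent and centered with $\E|\zeta_i|^{2q}\leq\nu^{2q}$, then $\E\|\sum_i\zeta_ix_i\|\leq6\kappa\nu\,\E\|\sum_i\gamma_ix_i\|$.
\end{lemma}
\begin{proof}
Write $\mu=\E\|\sum_i\gamma_ix_i\|$. Symmetrization and the triangle inequality give
\[
 \E\Big\|\sum_i\zeta_ix_i\Big\|\leq2\int_0^\infty\E\Big\|\sum_i\gamma_i\ind\{|\zeta_i|>u\}\,x_i\Big\|\,du .
\]
The mean norm of a randomly signed sum grows with the index set, so the integrand is at most $\mu$. For $u>\nu$, let $N=\lfloor(u/\nu)^{2q}\rfloor$, so that $\Prob(|\zeta_i|>u)\leq1/N$. Color the indices independently and uniformly with $N$ colors, and let $y_l$ be the sum of $\gamma_ix_i$ over color $l$. The set $\{i:|\zeta_i|>u\}$ can be coupled to lie inside the first color class. The integrand is therefore at most
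\[
 \E\|y_1\|\leq\E\Big(\frac1N\sum_l\|y_l\|^q\Big)^{1/q}\leq\kappa N^{-1/q}\mu\leq2\kappa(\nu/u)^2\mu,
\]
where we applied \eqref{eq:cotype} to $y_1,\ldots,y_N$. Integrating gives $2(\nu+2\kappa\nu)\mu\leq6\kappa\nu\mu$.
\end{proof}

\paragraph{Uniform error bounds.}
Let $d_1$ be a large constant depending on $q$, $\beta$ and $\eta$. If $d<d_1$ or $\kappa>\sqrt d$, then $\kappa^2d^{-1/q}\geq d_1^{-1/2}$. In this case we take $\cE=\{0\}$ and reject when $\|\widehat h\|\geq\epsilon/2$. By \eqref{eq:plugin} and Markov's inequality, this test meets the bound of Proposition~\ref{prop:core}.

Otherwise we use the boxed test. Put
\[
 f=F_{\rho,\Pi}-\E F(Z),\qquad\tau=w/\sqrt d,\qquad t=\tau/\sqrt\alpha,\qquad C_1=3/\sqrt\alpha+C_\alpha+1 .
\]
The test rejects when $f(\xi)\geq2t$. For large $d_1$ we have $j\geq\sqrt d/(2C_1)\geq1$, and the choice of $C_1$ gives $w/j>3t+C_\alpha\tau$. The subspace $\cE$ is $\Gamma$-invariant because $F$ is.

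Apply Lemma~\ref{lem:couple} with $p=2q$, independently for each block and edge. This couples $\xi$ with $\xi^*\sim N(\theta,I)$, where $\theta=\rho\sqrt K\,h$. Since $\rho^J\leq d^{-4q}$, Lemma~\ref{lem:multiplier} applies with $\nu=Cd^{-2}$ and the vectors $x_{\ell,e}=K^{-1/2}\Pi\mathbf e_e$, where $\mathbf e_e$ is the coordinate vector of edge $e$. Comparing signs with Gaussians gives $\E\|\sum\gamma_{\ell,e}x_{\ell,e}\|\leq\sqrt{\pi/2}\,\E\|\Pi Z\|\leq2w$. Using \eqref{eq:smooth} and $\kappa\leq\sqrt d$, we get, for large $d_1$ and for all $P$ and $Q$,
\begin{equation}\label{eq:close}
 \Prob\big(|f(\xi)-f(\xi^*)|\geq t\big)\leq\frac{\E\|\Pi(\xi-\xi^*)\|}{t}\leq\frac{Cwd^{-3/2}}{t}\leq\alpha .
\end{equation}

Under the null, $\theta=0$. Lemma~\ref{lem:variance} and Chebyshev's inequality give $\Prob(f(\xi^*)\geq t)\leq\alpha$, so by \eqref{eq:close} the type~I error is at most $2\alpha$. Now let $\|\Pi h\|\geq\epsilon$, and suppose that
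\begin{equation}\label{eq:K}
 K\geq400\,\rho^{-4}\kappa^2j^{-2/q}\,w^2/\epsilon^2 .
\end{equation}
Then $\|\rho\Pi\theta/10\|\geq2\kappa wj^{-1/q}$, and \eqref{eq:smooth} and Lemma~\ref{lem:drift} give $\E f(Z+\theta/10)\geq w/j>3t+C_\alpha\tau$. By Lemma~\ref{lem:power}, $\Prob(f(\xi^*)\leq3t)<\alpha$, so the type~II error is at most $2\alpha$ as well.

The risk is thus at most $4\alpha=\beta/2$. To remove the auxiliary randomness, reject when the conditional rejection probability given the graphs is at least $1/2$. By Markov's inequality this at most doubles each error. Since $\rho^{-4}j^{-2/q}\leq Cd^{\,\eta-1/q}$ and $J$ is a constant, the sample size in Proposition~\ref{prop:core} implies \eqref{eq:K}. \qed

\paragraph{Dense construction.}
It remains to prove the lower bound in \eqref{eq:symmetric}. Let $\gamma$ be uniform on $\{-1,1\}^M$, and put $\mu=\E\|\gamma\|$ and $\delta=2\epsilon/\mu$. Lemma~\ref{lem:multiplier} gives $w\leq C\kappa\mu$, so it suffices to show that $m^*(\epsilon)\geq c/(\sqrt M\delta^2)$. For $\delta>1/2$ this follows from $m^*\geq1$, so assume $\delta\leq1/2$.

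The Khinchin--Kahane inequality $\E\|\gamma\|^2\leq2\mu^2$ \citep{latala1994} and the Paley--Zygmund inequality give $\Prob(\|\gamma\|\geq\mu/2)\geq1/8$. Set $q_e=1/2$ and $p_e=1/2+\delta\gamma_e$, with $\gamma$ conditioned on this event. Every draw lies in the alternative. Let $L$ be the likelihood ratio of the mixture to the null with all probabilities $1/2$, and let $\E_0$ denote expectation under that null. For an independent copy $\gamma'$, put $\Lambda=\prod_e(1+4\delta^2\gamma_e\gamma_e')^m$. Then $\E_0L^2$ is the mean of $\Lambda$ when both sign vectors are conditioned. Without conditioning, $\E\Lambda\geq1$ and $\E\Lambda^2\leq\exp(32Mm^2\delta^4)$. Hence
\[
 \E_0L^2-1\leq64\,\E|\Lambda-1|\leq64\big(e^{32Mm^2\delta^4}-1\big)^{1/2}.
\]
Every test has risk at least $1-\tfrac12\sqrt{\E_0L^2-1}$. This exceeds $\beta$ for all $m\leq c/(\sqrt M\delta^2)$ when $c$ is small, which completes the proof of Theorem~\ref{thm:main}. \qed

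\end{document}
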